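# Leaf size versus number of exercise dates in Bermudan pricing with regression trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Longstaff–Schwartz (LS) algorithm is run with regression trees, over-fitting is controlled by a minimum number $k$ of paths per leaf. We ask how large $k$ must be. We let the number of paths go to infinity with $k$ fixed, and find that the answer is set by the number $N$ of exercise dates. In dimension $d$, for any splitting rule whose leaves shrink, the in-sample and resimulated prices bracket the true price and differ by $O(\sqrt{d\log(kN)/k})$. The logarithm of $N$ cannot be removed. For the Black–Scholes put with greedy trees, the resimulated price tends to the American price if and only if $k/\log N\to\infty$. If $k/\log N\to0$, it tends to the intrinsic value. Value iteration with the same one-dimensional trees has no such threshold: its error is at most $12/\sqrt k$ for every $N$.

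**Keywords:** Bermudan options, Regression trees, Over-fitting, Optimal stopping

## 1 Introduction

The price of a Bermudan option solves a backward recursion in which the payoff is compared, at each of $N$ dates, with a continuation value. Monte Carlo methods estimate this value from $M$ simulated paths. Tilley (1993) averaged over bundles of neighbouring paths. Carriere (1996) and Tsitsiklis and Van Roy (2001) regress the estimated value of the next date, which we call value iteration. Longstaff and Schwartz (2001) regress the cash flow realized along each path, which is usually found to be less biased, see Stentoft (2014).

The convergence of the LS algorithm is due to Clément et al. (2002). Error bounds were given by Egloff (2005) and Zanger (2013, 2020), and Glasserman and Yu (2004) studied how many basis functions $M$ paths can support. These bounds need a regression class whose complexity is small compared with $M$, and their constants typically grow exponentially in $N$, see Belomestny et al. (2019). Mostovyi (2013) showed that the linear regression becomes ill-conditioned for large $N$. Woo et al. (2018) bound its look-ahead bias in terms of the ratio of regressors to paths.

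Ech-Chafiq et al. (2022) replaced the linear regression by a tree. They proved convergence in $M$ at fixed depth, and in the depth for $M=\infty$. Their experiments depend strongly on another parameter, the minimum leaf size $k$. For a put worth 11.987 with intrinsic value 10, deep trees with $k=1$ give a price of 10.5, and elsewhere they use values such as $k=100$. A tree grown until its leaves hold about $k$ points has of order $M/k$ leaves, so the convergence results above do not apply. Nor does the concentration bound of Wager and Walther (2015), which needs $k\gg\log M$. Indeed, Chetverikov et al. (2026) show that with one covariate and fixed $k$, such trees are inconsistent as regression estimators.

We determine how large $k$ must be for the *price* to be right. Throughout, $M\to\infty$ first. Theorem 4.3 shows that $k\gg\log N$ is enough in every fixed dimension, with a single set of paths and no growth of $k$ in $M$. Theorem 5.3 shows that this condition is also necessary for the Black–Scholes put. Below the threshold, the trained policy loses the whole time value of the option. Slightly further below, the in-sample price becomes the value to a holder who knows the future. Theorem 4.5 shows that value iteration escapes this failure, so the usual ranking of the two methods is reversed.

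Section 2 collects the facts on trees that we need, and Section 3 describes the algorithms. Section 4 studies the limit $M\to\infty$ and derives the error bounds. Section 5 lets the exercise dates become dense.

## 2 Regression trees

Consider $M\ge k$ points of $[0,1]^d$ with no coordinate value in common, each carrying a response in $[0,1]$. A tree partition is obtained by repeatedly cutting a cell into $\{x_i\le t\}$ and $\{x_i>t\}$. A cut is *admissible* if each side keeps at least $k$ points. We use only admissible cuts and continue until none is left, so each leaf holds between $k$ and $2k-1$ points. The tree predicts the mean response of the leaf.

The cuts may be any measurable function of the data and of independent randomness. Two rules deserve a name.

- *One-dimensional CART* (Breiman et al., 1984). Here $d=1$, and we take the smallest admissible threshold that minimizes the empirical squared error. This threshold is a sample point.
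- *The mixed rule* of Ech-Chafiq et al. (2022). The direction is drawn uniformly. With probability $1-q$ we take the best admissible cut, and with probability $q$ the midpoint. If one half has fewer than $k$ points, we move the midpoint cut until that side has exactly $k$.

We say that the leaves *shrink* if the diameter of the leaf of a sample point, averaged over the sample, tends to 0 in probability as $M\to\infty$.

**Lemma 2.1.** *The leaves shrink for every rule when $d=1$, and for the mixed rule with $q>0$ in every dimension.*

*Proof.* If $d=1$, the average diameter is at most $2k/M$. For the mixed rule, fix a sample point and a direction. Let $l_p$ be the side length of its cell at depth $p$, set to 0 once the cell is a leaf. A midpoint cut in this direction either at least halves the side or puts the point in a leaf. Hence $\mathbb E\,l_p\le(1-q/2d)^p$. At most $2k\,2^p$ points lie in leaves of depth at most $p$. Let $M\to\infty$ and then $p\to\infty$. ∎

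Counting partitions is a classical way to handle data-dependent cells, see Nobel (1996). We need a count that involves only some of the leaves. Put $D=2d+1$.

**Lemma 2.2.** *Fix $n$ points and $1\le b\le n$. Choose a tree partition and $b$ of its leaves, and record the $b$ sets of points they contain. At most $(8n/b)^{Db}$ families arise in this way.*

*Proof.* If $b\ge2$, the cut at the last common ancestor of the chosen leaves separates them into two nonempty groups. Repeating this in each group gives a tree with $b-1$ cuts, whose cells each contain one chosen leaf. In each cell, cut along the $2d$ faces of that leaf in a fixed order. The new tree has $Db$ cells, possibly empty, and the chosen leaves occupy prescribed places in it.

The sets of points can be recovered, from the root down, from the shape, the directions and the number of points in each of the $Db$ cells. Since $4d\le2^D$ and $D\ge3$, the number of families is at most
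$$(4d)^b\binom{n+Db}{Db}\le\Big(2e\big(1+\tfrac{n}{Db}\big)\Big)^{Db}\le(8n/b)^{Db}.\qquad∎$$

Define $\psi(u)=\frac{4Du}{k}\log\frac{16k}{u}$, with $\psi(0)=0$. This function is continuous and increasing on $[0,1]$.

**Lemma 2.3.** *Let the points be i.i.d. with law $\mu$ and empirical law $\hat\mu$. Almost surely, uniformly over all unions $A$ of leaves,*
$$\mu(A)\le2\hat\mu(A)+\psi(\hat\mu(A))+o(1),\qquad \hat\mu(A)\le2\mu(A)+\psi(\hat\mu(A))+o(1).$$

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). If a class of sets has at most $L$ traces on any $2M$ points, each of the bounds $\mu-\hat\mu\le t\sqrt\mu$ and $\hat\mu-\mu\le t\sqrt{\hat\mu}$ holds on the whole class with probability at least $1-4Le^{-Mt^2/4}$. These bounds imply $\mu\le2\hat\mu+t^2$ and $\hat\mu\le2\mu+t^2$.

For unions of $b$ leaves, Lemma 2.2 gives $L=(16M/b)^{Db}$. Take $t^2=4(\log L+3\log M)/M$, sum over $b\le M$ and apply the Borel–Cantelli lemma. We conclude with $b/M\le\hat\mu(A)/k$. ∎

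## 3 The algorithm with fully grown trees

### 3.1 Notation

Let $(X_j)_{0\le j\le N}$ be a Markov chain in $[0,1]^d$ with $X_0$ deterministic, and let $\mu_j$ be the law of $X_j$. The discounted payoff is $Z_j=h_j(X_j)$, and the price $U_0$ is the supremum of the expected payoff over stopping times. We assume the following throughout.

- **(H1)** $(X_1,\dots,X_N)$ has a density that is continuous on the open unit cube.
- **(H2)** Each $h_j$ is continuous with values in $[0,1]$. For $1\le j<N$, the law of $Z_j$ has no atom in $(0,1]$.
- **(H3)** The leaves of the trees below shrink.

### 3.2 Description of the algorithm

Simulate $M$ independent paths $X^m$ and set $W^m_N=Z_N^m$. For $j=N-1,\dots,1$, grow a tree $\mathcal T_j$ on the data $(X_j^m,W^m_{j+1})_{m\le M}$ and put $C_j^m=\mathcal T_j(X_j^m)$. The LS algorithm updates each path by
$$W_j=Z_j\mathbf 1_{\{Z_j>C_j\}}+W_{j+1}\mathbf 1_{\{Z_j\le C_j\}},\tag{1}$$
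whereas value iteration uses
$$W_j=\max(Z_j,C_j).\tag{2}$$

On a fresh path, let $\hat\tau$ be the first $j\in\{1,\dots,N-1\}$ with $Z_j>\mathcal T_j(X_j)$, or $N$ if there is none. The *in-sample* and *resimulated* prices are
$$\overline U^M=\max\Big(Z_0,\frac1M\sum_mW_1^m\Big),\qquad \underline U^M=\max\big(Z_0,\mathbb E[Z_{\hat\tau}\mid\mathcal T_1,\dots,\mathcal T_{N-1}]\big).$$
We measure their error by
$$\mathcal E(k,N)=\limsup_{M\to\infty}\mathbb E\big[\,|\overline U^M-U_0|+|\underline U^M-U_0|\,\big].$$

## 4 Convergence of the algorithm

In this section $k$ and $N$ are fixed. The trees themselves need not converge, so we study the empirical law of everything the algorithm computes.

### 4.1 Notation

Let $Y_j^m$ be the sorted list of the responses in the leaf of $X_j^m$, so that $C^m_j$ is its mean. Let $Q^M$ be the empirical law of the triples $(X^m,W^m,Y^m)$. Let $\nu_j^M$ be the law of $(X_j,\mathcal T_j(X_j))$ for a fresh $X_j$, given the trees. All these measures live on compact spaces.

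For a law $\rho$ on $[0,1]$ and a set $A$ of lists, let $\rho^*(A)$ be the maximum, over $k\le l<2k$, of the probability that $l$ independent draws from $\rho$ form a list in $A$.

Given a law $Q$ of $(X,W,Y)$, let $C_j$ be the mean of $Y_j$. Write $\hat\nu_j$ for the law of $(X_j,C_j)$, and $\rho_{j,x}$ for the law of $W_{j+1}$ given $X_j=x$. We call $(Q,(\nu_j))$ a *limit model* if $X$ has its true law, $W_N=Z_N$, the first marginal of $\nu_j$ is $\mu_j$, and the following hold at every date.

- **(P1)** Given $X_j$, the past $(X_i)_{i<j}$ is independent of $(X_i,W_i,Y_i)_{i\ge j}$.
- **(P2)** Given $(X_j,Y_j)$, the variable $W_{j+1}$ is a uniformly chosen entry of $Y_j$.
- **(P3)** For almost every $x$ and all Borel $A$, we have $Q(Y_j\in A\mid X_j=x)\le16k\,\rho_{j,x}^*(A)^{1/D}$.
- **(P4)** $Q(Z_j=C_j>0)=0$, and the update in use, (1) or (2), holds almost surely.
- **(P5)** For all Borel $B$, we have $\nu_j(B)\le2\hat\nu_j(B)+\psi(\hat\nu_j(B))$ and $\hat\nu_j(B)\le2\nu_j(B)+\psi(\hat\nu_j(B))$.

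For one-dimensional CART we also require:

- **(P6)** For almost every $x$, the law of $C_j$ given $X_j=x$ is that of the mean of some run of at least $k$ consecutive terms among $4k$ i.i.d. variables with law $\rho_{j,x}$. The run may depend on these variables.
- **(P7)** $\nu_j=\hat\nu_j$.

In a limit model, put $e_j=\mathbf 1_{\{Z_j>C_j\}}$. The exercise probabilities of a training path and of a fresh path are
$$p_j(x)=\mathbb E[e_j\mid X_j=x],\qquad s_j(x)=\nu_j\big(\{c:c<h_j(x)\}\mid x\big).$$
Let $\tau$ stop at each date $1\le j<N$ with probability $s_j(X_j)$, using independent coins, and at $N$ otherwise. Given the path, it reaches date $j$ with probability $R_j=\prod_{1\le i<j}(1-s_i(X_i))$. The prices of the model are $\overline U=\max(Z_0,\mathbb EW_1)$ and $\underline U=\max(Z_0,\mathbb EZ_\tau)$.

### 4.2 Convergence of the empirical measures

The responses at date $j$ depend on all the later trees. We deal with this by conditioning on the future of the paths, which freezes the responses and leaves the positions independent.

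**Proposition 4.1.** *Every sequence $M\to\infty$ has a subsequence along which, almost surely, every limit point of $(Q^M,(\nu_j^M))$ is a limit model. Whenever these measures converge along a further subsequence, $\overline U^M$ and $\underline U^M$ converge to the prices of the limit.*

*Proof.* Choose the subsequence so that the leaves shrink almost surely. We use countably many almost sure statements below, none of which depends on the limit point. Fix an outcome on which they all hold, a limit point and a date $j$.

**Step 1: (P1) and (P2).** Condition on $(X_i^m)_{i\ge j,\,m\le M}$ and on the randomness of the trees. This determines all $W_i^m$ and $Y_i^m$ with $i\ge j$, and the pasts of the paths remain independent.

Let $\varphi$ be a continuous function of the past and $\chi$ a continuous function of $(X_i,W_i,Y_i)_{i\ge j}$, both from countable dense families. Put $\tilde\varphi(x)=\mathbb E[\varphi\mid X_j=x]$. Hoeffding's inequality gives $\int(\varphi-\tilde\varphi(X_j))\chi\,dQ^M\to0$ almost surely. Approximating $\tilde\varphi$ in $L^1(\mu_j)$ by continuous functions and using the law of large numbers, we get $\int(\varphi-\tilde\varphi(X_j))\chi\,dQ=0$. This is (P1).

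Next, sum a continuous function of $(X_j,Y_j,W_{j+1})$ over the points of a leaf. Averaging its last argument over the entries of $Y_j$ changes this sum only through the oscillation of the function in $x$ on the leaf. So (H3) gives (P2).

**Step 2: (P5).** By (H3) and Lemma 2.3, the leaves of diameter larger than a given $\eta>0$ have vanishing empirical mass and vanishing $\mu_j$-mass. Let $B$ have a $(\nu_j+\hat\nu_j)$-null boundary, and let $A$ be the union of the leaves over which the graph of $\mathcal T_j$ lies in $B$. Then $\mu_j(A)\to\nu_j(B)$, and the empirical mass of $A$ tends to $\hat\nu_j(B)$. Lemma 2.3 gives (P5) for $B$. Such sets approximate every Borel set in $(\nu_j+\hat\nu_j)$-measure.

**Step 3: the responses are locally i.i.d.** By (H1) and Fatou's lemma, $(X_j,X_{j+1})$ has a lower semicontinuous density $f$, taken to be 0 on the boundary. Let $f_\ell(x,y)$ be the infimum of $f(\cdot,y)$ over the closure of the dyadic cube of level $\ell$ that contains $x$. Then $f_\ell\uparrow f$.

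Declare each path *regular*, independently, with probability $(f_\ell/f)(X_j,X_{j+1})$. The probability $\eta_\ell$ of being irregular tends to 0. Let $\mathcal H$ be the $\sigma$-field generated by

- the paths after date $j$ and the randomness of the later trees,
- the cube of each $X_j^m$ and the list of regular paths,
- the positions $X_j^m$ of the irregular paths.

The responses $W^m_{j+1}$ are $\mathcal H$-measurable. By the Markov property, given $\mathcal H$ the regular positions are independent and uniform on their cubes.

Fix a cube $I$ with $\lambda_I=\mathbb P(X_j\in I,\text{ regular})>0$. It contains $n\sim\lambda_IM$ regular points. Round their responses down to multiples of $2^{-\ell'}$, and let $\hat\rho$ be the empirical law of the rounded values. Given $\mathcal H$ and the unordered set of positions, these values are attached to the positions in uniformly random order.

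This is the law of i.i.d. draws from $\hat\rho$, conditioned to have empirical law $\hat\rho$. The conditioning event has probability at least $(n+1)^{-2^{\ell'}-1}$ (Cover and Thomas, 2006, Theorem 11.1.4). Hence exponentially small bounds for i.i.d. responses carry over. We obtain two almost sure statements as $M\to\infty$.

(a) *For each set $B$ of rounded lists, at most $(8\hat\rho^*(B)^{1/D}+o(1))n$ leaves have regular points in $I$ that form a list in $B$.* Indeed, put $\beta=\hat\rho^*(B)^{1/D}$, fix $\gamma>0$ and let $(8\beta+\gamma)n\le b\le n$. By Lemma 2.2, the i.i.d. probability that some tree has $b$ such leaves is at most
$$(8\beta n/b)^{Db}\le(1+\gamma/8)^{-\gamma n}.$$

(b) *If $d=1$, the empirical law of the windows of $4k$ consecutive rounded responses is within $o(1)$ of $\hat\rho^{\otimes4k}$ in total variation.* Split the windows into $4k$ families of disjoint windows and apply Hoeffding's inequality to each.

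**Step 4: (P3) and (P6).** Let $I$ be the cube of level $\ell$ containing $x$. For almost every $x$, martingale convergence shows that $Q(\cdot\mid X_j\in I)$ tends weakly to $Q(\cdot\mid X_j=x)$. Also $\mathbb P(\text{irregular}\mid X_j\in I)\to0$ for almost every $x$, along a fixed subsequence of levels. Fix such an $x$.

Call a sample point of $I$ *spoiled* if its leaf contains a point that is irregular or outside $I$. By (H3), the proportion of spoiled points has upper limit at most $2k\,\mathbb P(\text{irregular}\mid X_j\in I)$.

Now let $\ell$ and $\ell'$ tend to infinity slowly enough with $M$. Then (a) and (b) still hold, the proportion of spoiled points vanishes, and $\hat\rho\to\rho_{j,x}$ weakly. Moreover, the empirical law of $Y_j$ over the points of $I$ tends to $Q(Y_j\in\cdot\mid X_j=x)$.

Let $A$ be compact, with closed $\gamma$-neighbourhood $A^\gamma$. A leaf has fewer than $2k$ points, so (a) and the portmanteau theorem give
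$$Q(Y_j\in A\mid X_j=x)\le16k\,\rho^*_{j,x}(A^\gamma)^{1/D}.$$
Letting $\gamma\to0$ and using inner regularity proves (P3).

If $d=1$, attach to each unspoiled point the window centred on it, discarding $2k$ points at each end of $I$. This window contains the leaf of the point as a run. By (b), any limit point of the joint empirical law of the window and $C_j$ is the coupling required in (P6).

**Step 5: (P4).** By (P1), $\rho_{j,x}$ is the mixture of the laws $Q(W_{j+1}\in\cdot\mid X_{j+1}=y)$ under the transition kernel from $x$. By (H1), for almost every $x$ it is therefore absolutely continuous with respect to the law $\rho$ of $W_{j+1}$. The means of finitely many draws from $\rho$ have only countably many atoms. By (H2), the set of $x$ for which $h_j(x)$ is a positive atom is null. Hence (P3) gives $Q(Z_j=C_j>0)=0$.

Equation (2) is a closed condition and passes to the limit. For (1), so does the closed condition
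$$\{W_j=Z_j\ge C_j\}\cup\{W_j=W_{j+1},\ Z_j\le C_j\}.$$
Its two cases agree when $Z_j=C_j=0$, because then $W_{j+1}=0$ by (P2).

**Step 6: (P7).** For one-dimensional CART, the fitted values depend only on the responses listed in the order of the positions. Moreover, the interval between a point and its predecessor lies in the leaf of that point.

Add to $\mathcal H$ the order of the regular points. The spacings of the regular points in an interval $I$ can then be written $|I|\xi_{I,i}/\sum_{i'}\xi_{I,i'}$, where the $\xi$ are conditionally i.i.d. standard exponentials. Almost surely $\sum_{i'}\xi_{I,i'}\sim\lambda_IM$, and the density of $\mu_j$ is at least $\lambda_I/|I|$ on $I$. So each spacing has $\mu_j$-mass at least $(1-o(1))\xi_{I,i}/M$.

For large $M$ there are at most $2\eta_\ell M$ irregular points. The order of the whole sample is determined by the set of their ranks. Hence there are at most $e^{\theta_\ell M}$ candidate orders, where $0<\theta_\ell\to0$.

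Fix dyadic intervals $J,J'$ and let $\ell$ exceed the level of $J$. Each candidate order determines a set $G$: the regular points of $J$ whose fitted value is in $J'$ and whose predecessor is not irregular. Give each point of $G$ the variable $\xi$ of the spacing on its left. Since $\mathbb Ee^{-t(\xi-1)}\le e^{t^2/2}$ for $t\ge0$, the event
$$\sum_G\xi\le|G|-2\sqrt{\theta_\ell}\,M$$
has conditional probability at most $e^{-2\theta_\ell M}$. By a union bound, almost surely it fails for the true order when $M$ is large. Therefore
$$\nu_j^M(J\times J')\ge Q^M(X_j\in J,\,C_j\in J')-4\eta_\ell-2\sqrt{\theta_\ell}-o(1).$$

Let $\ell\to\infty$. The dyadic rectangles of a given level partition the square, and both measures have mass 1. So their difference tends to 0 on every such rectangle, which proves (P7).

**Step 7: the prices.** The convergence of $\overline U^M$ is immediate. By (P4) and (P5), $\nu_j$ does not charge $\{(x,c):c=h_j(x)>0\}$. Testing against continuous functions supported in $\{h_j>0\}$ shows that $\mathbf 1_{\{h_j>\mathcal T_j\}}\to s_j$ weak-$*$ in $L^\infty(\mu_j)$, since both functions vanish on $\{h_j=0\}$.

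Products of such factors over distinct dates converge weak-$*$ in $L^\infty(\mu_1\otimes\dots\otimes\mu_N)$. The law of the path has a density with respect to this product measure, so $\underline U^M\to\underline U$. ∎

By compactness and Fatou's lemma, an upper or lower bound on the error that holds for all limit models also holds for the expected error as $M\to\infty$. We therefore work with limit models from now on.

### 4.3 Error bounds

Define
$$w_j(x)=\mathbb E[W_j\mid X_j=x],\quad c_j(x)=\mathbb E[W_{j+1}\mid X_j=x],\quad g_j(x)=\mathbb E[(Z_j-C_j)^+\mid X_j=x].$$
Inside expectations, functions with index $j$ are evaluated at $X_j$. Sums over $j$ run from 1 to $N-1$.

The next lemma says that the two prices bracket the true one, as the two estimators of Broadie and Glasserman (1997) do.

**Lemma 4.2.** *For either update, $w_j=c_j+g_j$ and $\sum_j\mathbb Eg_j\le1$. Moreover $\underline U\le U_0\le\overline U$, and*
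$$\overline U-\underline U\le\sum_j\mathbb E[R_ja_j],\qquad a_j=s_j(w_j-h_j)+(1-s_j)g_j.\tag{3}$$

*Proof.* By (P2), $c_j=\mathbb E[C_j\mid X_j]$ and $w_j=\mathbb E[\max(Z_j,C_j)\mid X_j]=c_j+g_j$. Thus $\sum_j\mathbb Eg_j=\mathbb EW_1-\mathbb EZ_N\le1$.

By (P1), $c_j=\mathbb E[w_{j+1}\mid X_j]$. So $w_j(X_j)$ is a supermartingale that dominates $Z$, and $\overline U\ge U_0$. Since $\tau$ is a randomized stopping time, $\underline U\le U_0$. Finally,
$$\mathbb E[R_jw_j]-\mathbb E[R_{j+1}w_{j+1}]=\mathbb E[R_j(s_jh_j+a_j)].$$
Summing over $j$ gives $\mathbb EW_1-\mathbb EZ_\tau=\sum_j\mathbb E[R_ja_j]$, which implies (3). ∎

**Theorem 4.3.** *Under (H1)–(H3), in any dimension and for any splitting rule, the LS algorithm satisfies*
$$\mathcal E(k,N)\le11\,\varepsilon,\qquad \varepsilon=\sqrt{\frac{(2d+1)\log(16k^2N)}{k}}.$$

*Proof.* Put $\delta=1/(kN)$. By (P3) and Hoeffding's inequality,
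$$Q\big(|C_j-c_j|>\varepsilon\mid X_j\big)\le16k\,(2e^{-2k\varepsilon^2})^{1/D}\le\delta.\tag{4}$$

We may assume $\varepsilon^2\le1/8$, as the bound is trivial otherwise. Then $\psi(u)\le4\varepsilon^2\max(u,\delta)\le(u+\delta)/2$. So (P5) gives $\nu_j(B)\le3\hat\nu_j(B)+\delta$ and $\hat\nu_j(B)\le4\nu_j(B)+\delta$. Apply this to the sets $\{x\in J,\ c<h_j(x)\}$ and $\{x\in J,\ c\ge h_j(x)\}$, with $J$ any Borel set. It follows that
$$\kappa_j=(s_j-3p_j)^++\big(1-s_j-3(1-p_j)\big)^++(p_j-4s_j)^+$$
has expectation at most $3\delta$. We now use (4) to bound $a_j$ in three cases.

- If $c_j>h_j+\varepsilon$, then $g_j\le p_j\le\delta$ and $s_j\le3\delta+\kappa_j$. Hence $a_j\le4\delta+\kappa_j$.
- If $c_j<h_j-\varepsilon$, then $w_j-h_j\le1-p_j\le\delta$ and $1-s_j\le3\delta+\kappa_j$. Again $a_j\le4\delta+\kappa_j$.
- Otherwise $w_j-h_j\le2\varepsilon+\delta$ and $g_j\le2\varepsilon p_j+\delta\le8\varepsilon s_j+\kappa_j+\delta$. Hence $a_j\le10\varepsilon s_j+\delta+\kappa_j$.

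The term in $\varepsilon$ is paid only once, because $\sum_j\mathbb E[R_js_j]\le1$. So (3) gives $\overline U-\underline U\le10\varepsilon+7/k$. Finally $k\varepsilon\ge k\varepsilon^2\ge3\log16>7$. ∎

For $k\le N$ and fixed $d$, this bound is of order $\sqrt{\log N/k}$. That order cannot be improved.

**Proposition 4.4.** *There is a constant $c>0$ with the following property. For $N$ large and $\log N\le k\le N$, there is a one-dimensional problem on which the LS algorithm with CART satisfies*
$$\liminf_{M\to\infty}\mathbb E[U_0-\underline U^M]\ge c\sqrt{\log N/k}.$$

*Proof.* Take $\varepsilon$ and $\delta$ as above with $d=1$, so that $3\log N\le k\varepsilon^2\le12\log N$. Put $\gamma=10^{-4}$. Let $X_1,\dots,X_N$ be i.i.d. uniform, and set
$$Z_0=0,\qquad Z_j=\tfrac12-\gamma\varepsilon(1+X_j)\ \ (1\le j<N),\qquad Z_N=X_N.$$
Then $U_0=1/2$. By (P7),
$$U_0-\underline U\ge\gamma\varepsilon\,\mathbb P(\tau<N)\ge\gamma\varepsilon\big(1-e^{-\sum_j\mathbb Ep_j}\big).$$
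It is enough to show that $\sum_j\mathbb Ep_j\ge\gamma$. Suppose not.

By (P1), $\rho=\rho_{j,x}$ does not depend on $x$. Since $W_{j+1}=Z_N$ with probability at least $1-\gamma$, the variance of $\rho$ is at least $1/20$. Since $c_i\ge1/2\ge h_i$, (4) gives $g_i\le\varepsilon p_i+\delta$ for every $i$. For $N$ large, we deduce that
$$c_j\le\tfrac12+\gamma\varepsilon+\tfrac1k\le h_j+4\gamma\varepsilon.$$

Put $\lambda=200\gamma\varepsilon$ and $\rho'(dy)=(1-\lambda(y-c_j))\rho(dy)$. This is a probability measure with mean at most $h_j-6\gamma\varepsilon$. Let $A$ be the event that every run of at least $k$ terms among $4k$ has mean less than $h_j$. It holds if all the partial sums, centred under $\rho'$, are at most $2\gamma\varepsilon k$ in absolute value. Kolmogorov's inequality gives
$$\rho'^{\otimes4k}(A)\ge1-\frac1{4\gamma^2k\varepsilon^2}\ge\frac12$$
for $N$ large. By (P6) and the Cauchy–Schwarz inequality,
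$$p_j\ge\rho^{\otimes4k}(A)\ge\tfrac14(1+\lambda^2/4)^{-4k}\ge\tfrac14N^{-1/2}.$$
Summing over $j$ gives a contradiction. ∎

The factor $\log N$ is specific to the update (1), which carries the noise of each cash flow back through the dates. The update (2) averages this noise at every step.

**Theorem 4.5.** *Value iteration with one-dimensional CART satisfies $\mathcal E(k,N)\le12/\sqrt k$ for all $N$.*

*Proof.* We may assume $k\ge128$. By (P7), $s_j=p_j$, and so
$$a_j=\mathbb E[(C_j-Z_j)(p_j-e_j)\mid X_j]\le\sqrt{s_j\operatorname{Var}(C_j\mid X_j)}.$$
By (3) and the Cauchy–Schwarz inequality, $\overline U-\underline U\le\sqrt\Sigma$, where $\Sigma=\sum_j\mathbb E\operatorname{Var}(C_j\mid X_j)$.

The sum over a run is a difference of two partial sums. So (P6) and Doob's inequality give
$$\operatorname{Var}(C_j\mid X_j)\le\frac{64}k\operatorname{Var}(W_{j+1}\mid X_j).$$
By (P1),
$$\mathbb E\operatorname{Var}(W_{j+1}\mid X_j)=\mathbb E\operatorname{Var}(W_{j+1}\mid X_{j+1})+\big[\mathbb E(1-w_{j+1})^2-\mathbb E(1-c_j)^2\big].$$
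By (2), the first term is at most $\mathbb E\operatorname{Var}(C_{j+1}\mid X_{j+1})$, and it vanishes for $j+1=N$. Since $c_j\le w_j\le1$, the brackets sum to at most 1. Hence $\Sigma\le\frac{64}k(\Sigma+1)$, which gives $\Sigma\le128/k$. ∎

## 5 Dense exercise dates

We now consider the LS algorithm with one-dimensional CART. Let $X(t)$ be a Markov process with continuous paths, and let $Z(t)=h(t,X(t))$ with $h$ continuous. The dates are $t_j=jT/N$, and (H1) and (H2) are assumed for every $N$. The leaf size $k$ may depend on $N$.

We say that a price *tends to* $v$ if
$$\lim_{N\to\infty}\limsup_{M\to\infty}\mathbb E\,|\text{price}-v|=0.$$
To prove this, it is enough to prove convergence along every sequence of limit models indexed by $N$.

### 5.1 Preliminary results

In a limit model, we fill in the path between the dates, independently of $(W,Y)$ given $X_0,\dots,X_N$. Property (P1) then holds for the whole path before and after $t_j$. Put
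$$Z^*(t)=\max_{[t,T]}Z,\qquad R(t)=\prod_{0<t_j<t}(1-s_j(X_j)),\qquad F_\eta=\frac1N\#\{j:W_{j+1}<Z_j-\eta\}.$$

If all the responses in a window lie below a level, so does the fitted value, wherever the cuts fall. Chetverikov et al. (2026) use the same observation. With (P6), it gives $g_j\ge\eta\,Q(W_{j+1}<Z_j-\eta\mid X_j)^{4k}$. Since $\sum_j\mathbb Eg_j\le1$, Jensen's inequality yields
$$\mathbb EF_\eta\le(\eta N)^{-1/(4k)}.\tag{5}$$
Also, by (P1) and (P7), for every nonnegative function $\varphi$,
$$\mathbb E[R_je_j\varphi(X_j)]=\mathbb E[\mathbf 1_{\{\tau=j\}}\varphi(X_j)].\tag{6}$$

With small leaves, the trained policy does not wait beyond the last maximum of the payoff. Since it cannot foresee that maximum, it has to stop very early.

**Proposition 5.1.** *If $k/\log N\to0$, then for every $0<b<T$,*
$$\mathbb P\big(t_\tau\ge b,\ Z^*(b)<Z^*(0)\big)\to0.$$

*Proof.* Fix $a<a'\le b$ and consider a path with $Z^*(a)>Z^*(a')$. By continuity there is $\eta>0$, depending on the path, such that for large $N$ at least $\eta N$ dates in $[a,a')$ satisfy $Z_j>Z^*(a')+\eta$. If $e_j=0$ at all dates of $[a,a')$, then $W_{j+1}\le Z^*(a')$ at these dates, and so $F_\eta\ge\eta$. By (5), $F_\eta\to0$ in probability for each fixed $\eta$. Therefore
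$$Q\big(Z^*(a)>Z^*(a'),\ e_j=0\text{ for all }t_j\in[a,a')\big)\to0.$$

On the event $E=\{Z^*(b)<Z^*(0)\}$, the function $Z^*$ is continuous and not constant on $[0,b]$. If we cut $[0,b]$ into $n$ equal intervals, the number of them across which $Z^*$ decreases tends to infinity with $n$. It follows that $\Xi=\sum_{t_j<b}e_j$ tends to infinity in probability on $E$.

On the other hand, (6) gives $\mathbb E[R(b)\,\Xi]\le\sum_j\mathbb E[R_je_j]\le1$. Hence $\mathbb E[R(b)\mathbf 1_E]\to0$, which is the claim. ∎

### 5.2 The put in the Black–Scholes model

Let $dS_t=rS_t\,dt+\sigma S_t\,dB_t$ with $r,\sigma>0$. We normalize the strike to 1, so that $Z(t)=e^{-rt}(1-S_t)^+$. The assumptions hold with $X=S/(1+S)$, and this change of variable does not affect CART.

Let $V(t)$ be the discounted value of the American put. It is a continuous supermartingale. The continuation region, where $V>Z$, is open in $[0,T)\times(0,\infty)$, and with each point $(t,x)$ it contains $[0,t]\times[x,\infty)$. See Peskir and Shiryaev (2006, Section 25.2).

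The next lemma finds states where waiting is optimal, but looks unprofitable once a small proportion of the paths is discarded.

**Lemma 5.2.** *For every $\alpha\in(0,1)$ there are $b<T$, $\eta>0$ and a nonempty open set $O\subset(0,b)\times(0,1)$ with the following property. For the process started from any $(t,x)\in O$, there is an event $\Gamma$ such that*
$$\mathbb P(\Gamma)\ge1-\alpha,\qquad V>Z\text{ throughout }[t,b]\text{ on }\Gamma,\qquad \mathbb E[(Z^*(b)-Z(t))\mathbf 1_\Gamma]\le-\eta.$$

*Proof.* Let $\beta$ be a Brownian motion on $[0,1]$. Choose $\lambda$ with $\mathbb P(\beta_1<\lambda)>1-\alpha$, and note that $\mathbb E[\beta_1\mathbf 1_{\{\beta_1<\lambda\}}]<0$. By dominated convergence, for $z$ large and $\theta>0$ small, the event
$$\Gamma=\Big\{\max_{[0,1]}|\beta|<z,\ \max_{[1-\theta,1]}\beta<\lambda\Big\}$$
has probability greater than $1-\alpha$ and satisfies $\mathbb E[\mathbf 1_\Gamma\max_{[1-\theta,1]}\beta]<0$.

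For small $u$, put $b=T-\theta u$. Let $O$ consist of the points $(t,x)=(T-u',e^{-\sigma\sqrt{u'}\,\xi})$ with $u<u'<2u$ and $z+1<\xi<z+2$. From such a point, write
$$\log S_{t+u'v}=-\sigma\sqrt{u'}\,(\xi+\beta_v)+(r-\sigma^2/2)u'v,\qquad 0\le v\le1.$$
On $\Gamma$ we have $Z(t+u'v)=e^{-rT}\sigma\sqrt{u'}\,(\xi+\beta_v)+O(u)$, uniformly. Since $b\ge t+u'(1-\theta)$, the expectation in the statement is at most $-c\sqrt u+O(u)$ for some $c>0$.

On $\Gamma$ and during $[t,b]$, the time to maturity lies in $[\theta u,2u]$ and $|\log S|=O(\sqrt u)$. The European call is then worth at least $c'\sqrt u$ for some $c'>0$. By put–call parity, the European put exceeds the intrinsic value by at least $c'\sqrt u-2ru$. Both claims follow for $u$ small. ∎

**Theorem 5.3.** *Apply the LS algorithm with CART to the Black–Scholes put.*

1. *If $k/\log N\to\infty$, both prices tend to the American price $V(0)$.*
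2. *If $k/\log N\to0$, the resimulated price tends to the intrinsic value $Z_0$.*
3. *If $V(0)>Z_0$, the resimulated price tends to $V(0)$ only if $k/\log N\to\infty$.*
4. *If $k=o(\log N/\log\log N)$, the in-sample price tends to $\mathbb E\max_{[0,T]}Z$.*

*Proof.* **Part 1.** This follows from Theorem 4.3, since the Bermudan price tends to $V(0)$.

**Part 2.** On the event $\{Z(b)<\max_{[0,b]}Z\}$, the conditional probability of $\{Z^*(b)<Z^*(0)\}$ given the path up to $b$ is positive and does not depend on $N$. As $R(b)$ depends only on that part of the path, Proposition 5.1 gives
$$\mathbb P\Big(t_\tau\ge b,\ Z(b)<\max_{[0,b]}Z\Big)\to0.$$

Let $\zeta=\inf\{t:S_t\le1\}\wedge T$. On $\{\zeta<T\}$, almost surely every right neighbourhood of $\zeta$ contains a rational $b$ with $Z(b)<\max_{[0,b]}Z$. Hence $\mathbb P(t_\tau>\zeta+\gamma)\to0$ for every $\gamma>0$. Since $Z$ is continuous and equals $Z_0$ on $[0,\zeta]$, we get $\mathbb EZ_\tau\to Z_0$.

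**Part 3.** Suppose the claim fails. Then there are a constant $A$ and limit models, along a sequence of $N$, with $k\le A\log N$ and $\mathbb EZ_\tau\to V(0)$. By the proof of Part 2, $k\to\infty$ along this sequence. Choose $\alpha<1/2$ so small that $(1-2\alpha)^{4A\log N}\ge N^{-1/2}$, and take $b,\eta,O$ from Lemma 5.2.

We first show that training paths are rarely exercised before they leave the continuation region. Since $V$ is a supermartingale, $\mathbb E(V-Z)(t_\tau)\to0$. By (6), also $\sum_j\mathbb E[R_je_j(V-Z)(t_j)]\to0$. Let $G(t)=\{V>Z\text{ on }[0,t]\}$. On $G(b)$ we have $\min_{[0,b]}(V-Z)>0$. So the first limit shows that $R(b)\to1$ in probability on $G(b)$, and the second then gives
$$Q\big(G(b),\ e_j=1\text{ for some }t_j<b\big)\to0.\tag{7}$$

By the shape of the continuation region, it contains the graph of a continuous path from $(0,S_0)$ to a point of $O$. The asset stays close to this path with positive probability. So there are a time interval $J$ and $c_0>0$ such that $\mathbb P(G(t),(t,S_t)\in O)\ge c_0$ for all $t\in J$.

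Let $E_j$ be the event that $V>Z$ on $[t_j,b]$ and $e_i=1$ for some $t_i\in(t_j,b)$. By (P1) and (7), $\mathbb E[\mathbf 1_{G(t_j)}Q(E_j\mid X_j)]\to0$ uniformly over $t_j\in J$. Thus, for $N$ large and $t_j\in J$, with probability at least $c_0/2$ we have both
$$(t_j,S_{t_j})\in O\quad\text{and}\quad Q(E_j\mid X_j)\le\min(\alpha,\eta/2).$$

Condition on such a value $X_j=x$. The event $\Gamma\setminus E_j$ has probability at least $1-2\alpha$, and $W_{j+1}\le Z^*(b)$ on it. Let $\rho'$ be the law of $W_{j+1}$ given this event. Then $\rho_{j,x}\ge(1-2\alpha)\rho'$, and the mean of $\rho'$ is at most $h_j(x)-\eta/2$.

Under $\rho'^{\otimes4k}$, Hoeffding's inequality shows that all runs of at least $k$ terms have mean at most $h_j(x)-\eta/4$, with probability at least $1-16k^2e^{-k\eta^2/8}$. This exceeds $1/2$ for $N$ large. By (P6),
$$g_j(x)\ge\frac\eta8(1-2\alpha)^{4k}\ge\frac\eta8N^{-1/2}.$$
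The interval $J$ contains of order $N$ dates, so $\sum_j\mathbb Eg_j\to\infty$. This contradicts Lemma 4.2.

**Part 4.** Put $\Delta_j=W_{j+1}-Z_j$ and $\eta=N^{-2/3}$. We first prove that
$$\sum_j\mathbb E[e_j\Delta_j^2]\to0.\tag{8}$$
If at most $2k-1$ numbers $y_i$ have a negative sum, then $\sum(y_i^+)^2\le(\sum y_i^-)^2\le(2k-1)\sum(y_i^-)^2$. So (P2) gives $\mathbb E[e_j\Delta_j^2]\le2k\,\mathbb E[e_j(\Delta_j^-)^2]$.

Suppose that $e_j=1$ and $\Delta_j<-\eta$. Let $i$ be the first index after $j$ with $W_{j+1}\ge Z_i-\eta$. It comes no later than the next index at which the path is exercised, counting $N$ as such an index. The stretches $[j,i)$ are therefore disjoint, and all their indices are counted in $F_\eta$. Also $\Delta_j^-\le Z_j-Z_i+\eta$. With $\Lambda=\max_{i\ne j}N(Z_i-Z_j)^2/|i-j|$, we obtain
$$\sum_je_j(\Delta_j^-)^2\le2\Lambda F_\eta+2N\eta^2.$$
The payoff is Lipschitz in $(t,\log S)$, so Gaussian tail bounds give $\|\Lambda\|_2=O(\log N)$. By (5) and the Cauchy–Schwarz inequality, the sum in (8) is
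$$O\big(kN^{-1/(24k)}\log N+kN^{-1/3}\big),$$
which tends to 0.

Now fix $\lambda>0$ and define
$$\varphi_j(w)=\frac1\lambda\log\Big(\frac1N\sum_{1\le i<j}e^{\lambda Z_i}+e^{\lambda w}\Big).$$
We have $\varphi_1(w)=w$, $\varphi_j'\ge0$ and $\varphi_j''\le\lambda$. Using (1),
$$\varphi_{j+1}(W_{j+1})-\varphi_j(W_j)\le\frac{e^{-\lambda\Delta_j}}{\lambda N}+e_j\varphi_j'(Z_j)\Delta_j+\lambda e_j\Delta_j^2.$$
By (P1) and (P2), the middle term has expectation $-\mathbb E[\varphi_j'(Z_j)g_j]\le0$. The first terms sum to at most $(e^{\lambda\eta}+e^\lambda F_\eta)/\lambda$. Summing over $j$ and using (5) and (8), we get
$$\liminf_N\mathbb EW_1\ge\mathbb E\Big[\frac1\lambda\log\Big(\frac1T\int_0^Te^{\lambda Z(t)}dt\Big)\Big]-\frac1\lambda.$$
The right side tends to $\mathbb E\max_{[0,T]}Z$ as $\lambda\to\infty$. Since $W_1\le\max_{[0,T]}Z$, the proof is complete. ∎

## 6 Conclusion

With fully grown trees and arbitrarily many paths, the leaf size needed by the LS algorithm is of the scale $\log N$. Take for instance $k=\lceil\sqrt{\log N}\,\rceil$ for the Black–Scholes put. The two LS prices then tend to opposite extremes, the intrinsic value and the expected maximum of the payoff. With the same paths and the same splitting rule, both prices of value iteration tend to the American price.

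Our results take $M\to\infty$ first and give no rate in $M$. The sufficiency of $k\gg\log N$ holds in every dimension, while its necessity and Theorem 4.5 are proved only for one-dimensional CART. We do not identify the limit of the in-sample price for $k$ between $\log N/\log\log N$ and $\log N$. Random forests are not covered, because their fitted values are not the leaf means of a single partition.
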